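\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KG}{\mathcal{K}_G}
\newcommand{\cA}{\mathcal{A}}

\title{Multivariate Generalized Gaussian Distribution:\\ Sharp Sample Thresholds in Chordal Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation in the multivariate generalized Gaussian distribution (MGGD) when the inverse scatter matrix has a chordal sparsity pattern. Zhang, Wiesel and Greco proved that this problem has a convex form, and a unique solution, when the shape parameter satisfies $\beta\ge1/2$. They left the range $0<\beta<1/2$ open. We determine how many samples from the model are needed in that range. In dimension $p$, for every chordal graph with clique size $\omega\le p^{1-\varepsilon}$ and every true scatter matrix, the likelihood has a single stationary point with high probability once $n\ge C(\omega+\log p)^{2\beta}p^{1-2\beta}$. This sample size is smaller than the dimension, and its order is optimal when $\omega$ is at least a constant multiple of $\log p$. For well conditioned banded models with a fixed number $k\ge3$ of superdiagonals, we find the exact threshold, including its constant. Above it the standard reweighting algorithm converges to the global solution from every starting point. Below it there are many spurious local optima.
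\end{abstract}

\section{Introduction}

Covariance estimation from few, heavy tailed observations calls for both a robust likelihood and a structural assumption. The multivariate generalized Gaussian distribution (MGGD) supplies the first through its shape parameter $\beta$, with smaller values giving heavier tails. A graphical model supplies the second through zeros in the inverse scatter matrix. Either ingredient alone gives a well behaved maximum likelihood estimate (MLE). Their combination is a non-convex problem, and one needs to know when a stationary point is the MLE.

Without constraints, uniqueness is well understood \cite{KT,Pascal,ZWG,DPS}. Its explanation by geodesic convexity extends to geodesically convex penalties and structures \cite{DT,YT}, but sparsity patterns are in general not of this kind. For chordal patterns, Zhang, Wiesel and Greco \cite[Theorem 2]{ZWG} showed that the negative log-likelihood is strictly convex in the Cholesky factor when $\beta\ge1/2$. Hence the MLE exists and is unique when the data span $\R^p$. On the basis of simulations they conjectured that their algorithm works in practice for smaller $\beta$ too, and they asked for a rigorous analysis. Vogel and Tyler \cite{VT} developed the fixed dimension asymptotics of graphical M-estimators and left uniqueness in finite samples open. Wald, Noy, Wiesel and Elidan \cite{Wald} proved that linearly structured elliptical losses have only globally optimal stationary points in the limit of infinite data. Such population results can be transferred to samples by uniform convergence \cite{Mei}, but this calls for at least as many samples as free parameters.

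The first part of this paper extends the conclusion of \cite[Theorem 2]{ZWG} to all $0<\beta<1/2$, for data drawn from the model. If the largest clique has size $\omega\le p^{1-\varepsilon}$, then $C(\omega+\log p)^{2\beta}p^{1-2\beta}$ samples suffice. The data need not span $\R^p$, and nothing is assumed about the degrees of the graph or the conditioning of the true matrix. We know of no earlier guarantee for general chordal graphs with $\beta<1/2$ and $n<p$.

The second part shows that this sample size is necessary. With fewer samples, the likelihood has local optima in which the fitted regressions nearly interpolate one observation. For banded models we compute the exact point at which these optima disappear. For such models the conjecture of \cite{ZWG} is therefore true above an explicit multiple of $p^{1-2\beta}$ samples and false below it.

Section \ref{prel} rewrites the likelihood in terms of observation weights. Section \ref{uniq} proves uniqueness, Section \ref{sharp} proves sharpness, and Section \ref{disc} lists what remains open. Two technical proofs are in the appendices.

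Our notation is as follows. We fix $\beta\in(0,1/2)$ and $\varepsilon\in(0,1)$, and put $\gamma=\beta/(1-\beta)\in(0,1)$. Thus $1/(1+\gamma)=1-\beta$ and $(1-\gamma)/(1+\gamma)=1-2\beta$. Limits are taken as $p\to\infty$, with the graph, the true matrix and $n$ depending on $p$. ``With high probability'' (w.h.p.) means with probability tending to one. Different ranges of $n$ are treated separately, which is justified by passing to subsequences. Positive constants $c,C$ depend only on the quantities declared fixed and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\avg_j=p^{-1}\sum_{j=1}^p$.

\section{Preliminaries}\label{prel}

\subsection{Chordal graphical models}

Let $G$ be a chordal graph on $\{1,\dots,p\}$ whose largest clique has size $\omega$. We assume throughout that
\[
\omega\le p^{1-\varepsilon}.
\]
Number the vertices in reverse perfect elimination order. The neighbors of $j$ that precede it then form a clique $\pa(j)$, and we put $C_j=\pa(j)\cup\{j\}$. Let $\KG$ be the cone of positive definite matrices that vanish at distinct non-adjacent pairs. The following facts are classical; see \cite{Lau} and \cite[Proposition 4 and Appendix]{ZWG}.

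\begin{proposition}\label{chol}
A matrix $K$ lies in $\KG$ if and only if $K=\sum_jc_jc_j^T$, where $c_j$ is supported on $C_j$ and has positive $j$th entry. If $S\succeq0$ is positive definite on every clique, then $\tr(SK)-\log\det K$ has a unique minimizer in $\KG$, whose inverse agrees with $S$ on every clique. Its $c_j$ is the coefficient vector of the residual in the regression of $j$ on $\pa(j)$ under $S$, scaled so that $c_j^TSc_j=1$.
\end{proposition}

\begin{example}
The graph is a \emph{$k$-tree} if the numbering can be chosen with $|\pa(j)|=\min(j-1,k)$, so that $\omega=k+1$. An example is the \emph{$k$-band}, which joins $j$ and $j'$ when $0<|j-j'|\le k$. It describes time varying autoregressions of order $k$.
\end{example}

The observations $z_1,\dots,z_n$ are independent, with density proportional to $\exp(-(z^TK_0z)^\beta/2)$ for some $K_0\in\KG$. The MLE minimizes
\begin{equation}\label{L0}
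L_0(K)=\sum_{i=1}^n(z_i^TKz_i)^\beta-n\log\det K,\qquad K\in\KG .
\end{equation}
Stationary points and local minimizers are understood relative to $\KG$. A local minimizer is \emph{spurious} if it is not global.

Let $c_j^0$ be the vectors of $K_0$ in Proposition \ref{chol}. Take independent $v_i\sim N(0,K_0^{-1})$ and put $g_{ij}=v_i^Tc_j^0$. The $g_{ij}$ are independent standard normal variables, and $v_i=Bg_i$ with $B$ lower triangular and $B^TK_0B=\mathbf I$. By polar coordinates we may write
\[
z_i=(p\tau_i/\beta)^{1/(2\beta)}\,v_i/|g_i|,
\]
where the $p\tau_i/\beta$ are independent $\chi^2_{p/\beta}$ variables, independent of the $g_i$.

Let $x_{ij}$ be the restriction of $v_i$ to $\pa(j)$, multiplied by the inverse square root of its covariance. It depends only on $g_{i1},\dots,g_{i,j-1}$. The vector $y_{ij}=(x_{ij},g_{ij})$ is standard normal and is an invertible linear image of the restriction of $v_i$ to $C_j$.

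\subsection{The likelihood in terms of weights}

Let $n>\omega$ and $a\in(0,\infty)^n$. For each $j$, regress $g_{ij}$ on $x_{ij}$ by least squares with weights $a_i$, and call the residuals $e_{ij}$. Define
\[
\sigma_j^2=\frac1n\sum_ia_ie_{ij}^2,\qquad
r_{ij}=\frac{\sqrt{a_i}\,e_{ij}}{\sqrt n\,\sigma_j},\qquad
T_i=\frac np\sum_jr_{ij}^2=a_i\avg_j\frac{e_{ij}^2}{\sigma_j^2}.
\]
Note that $\sum_iT_i=n$. Let $h_{ij}=a_ix_{ij}^T(\sum_la_lx_{lj}x_{lj}^T)^{-1}x_{ij}$ be the leverage of observation $i$, and let $h^+_{ij}$ be the same expression with $y$ in place of $x$.

For the regression with observation $i$ deleted, let $m_{ij}$ be the prediction of $g_{ij}$, let $t_{ij}=g_{ij}-m_{ij}$, and let $Q_{ij}$ be the weighted residual sum of squares. Put $\ell_{ij}=x_{ij}^T(\sum_{l\ne i}a_lx_{lj}x_{lj}^T)^{-1}x_{ij}$. These four quantities do not depend on $a_i$. The usual updating formulas \cite{CW} read
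\begin{equation}\label{loo}
r_{ij}^2=h^+_{ij}-h_{ij},\quad e_{ij}=(1-h_{ij})t_{ij},\quad
1-h_{ij}=\frac1{1+a_i\ell_{ij}},\quad
n\sigma_j^2=Q_{ij}+\frac{t_{ij}^2}{\ell_{ij}+1/a_i}.
\end{equation}
Finally, set
\[
\kappa_i=\big(\tau_i(p/|g_i|^2)^\beta\big)^{1+\gamma},\qquad
F(a)=\sum_j\log\sigma_j^2+\frac p{n\gamma}\sum_i\kappa_ia_i^{-\gamma}.
\]
Since $\partial F/\partial\log a_i=(p/n)(T_i-\kappa_ia_i^{-\gamma})$, the stationary points of $F$ are the solutions of
\begin{equation}\label{stat}
T_i=\kappa_ia_i^{-\gamma},\qquad i=1,\dots,n.
\end{equation}

\begin{proposition}\label{red}
The following hold almost surely.

(a) The stationary points of $F$ and $L_0$ are in bijection. Local minimizers of $F$ correspond to local minimizers of $L_0$. The difference $L_0-nF$ takes the same value at all corresponding pairs, and this value is $\inf L_0-n\inf F$.

(b) $F(a)\to\infty$ as $|\log a|\to\infty$. In particular, the MLE exists.

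(c) For all $a$, $i$ and $j$,
\begin{equation}\label{lev}
h_{ij}\le h^+_{ij}\le\sum_{j'\le j}r_{ij'}^2\le\frac pn\,T_i .
\end{equation}
\end{proposition}

\begin{IEEEproof}
(a) Consider
\[
J(K,a)=\sum_ia_iv_i^TKv_i+\frac p\gamma\sum_i\kappa_ia_i^{-\gamma}-n\log\det K .
\]
The identity $q^\beta/\beta=\min_{w>0}(wq+w^{-\gamma}/\gamma)$, which underlies reweighting algorithms, gives $\min_aJ=L_0(K)$. Proposition \ref{chol}, with $S=n^{-1}\sum_ia_iv_iv_i^T$, gives $\min_KJ=nF(a)+\text{const}$. The function $J$ is strictly convex in each argument, and the partial minimizers $a(K)$ and $K(a)$ are smooth. Hence the stationary points of $L_0$ and of $F$ are the two projections of those of $J$. Moreover, $L_0(K)\ge nF(a(K))+\text{const}$, with equality at stationary points. This gives the claim on local minimizers.

(b) With constants depending on the sample, $\sigma_j^2\ge c\,a_{\min}$ for all $j$, and $\sigma_1^2\ge c\,a_{\max}$ because $\pa(1)$ is empty. So $F\ge\log(a_{\max}/a_{\min})+p\log a_{\min}+c\,a_{\min}^{-\gamma}-C$.

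(c) Let $K'$ be the minimizer in Proposition \ref{chol} for the graph induced on $\{1,\dots,j\}$, and let $v$ be the first $j$ coordinates of $v_i$. Then $\sum_{j'\le j}r_{ij'}^2=(a_i/n)v^TK'v$. The inverse of $K'$ agrees with $S$ on $C_j$. A Schur complement therefore gives $v^TK'v\ge v_{C_j}^T(S_{C_jC_j})^{-1}v_{C_j}=nh^+_{ij}/a_i$. The outer inequalities are immediate.
\end{IEEEproof}

\subsection{Properties of the sample}

Most of the work concerns the range
\begin{equation}\label{range}
n/(\omega+\log p)\to\infty,\qquad n\le p^N,
\end{equation}
where $N=N(\beta)\ge1$ is the constant of Proposition \ref{huge} below. Let $\cA=[(np)^{-2/\gamma},(np)^{2/\gamma}]^n$. The next result is proved in Appendix \ref{appA}.

\begin{proposition}\label{events}
There is an absolute constant $c_0>0$ such that, under \eqref{range}, the following hold w.h.p.
\begin{itemize}
\item[\textbf{E1}] Uniformly in $i$, we have $\kappa_i=1+o(1)$, $|g_i|^2=(1+o(1))p$ and $c\,\omega/\log p\le\max_j|y_{ij}|^2\le C(\omega+\log p)$. Also, $|g_{ij}|\ge2c_0$ for at least $7p/8$ indices $j$.
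\item[\textbf{E2}] For all $j$ and $I\subset\{1,\dots,n\}$, the matrix $\sum_{i\in I}y_{ij}y_{ij}^T$ has norm at most $C\min(n,\omega+|I|\log p)$. It is $\succeq cn\mathbf I$ if $|I|\ge0.99n$.
\item[\textbf{E3}] For every $I$ of size $2\omega$, at least $3p/4$ indices $j$ satisfy $\min_u\sum_{i\in I}(g_{ij}-x_{ij}^Tu)^2\ge c\,\omega$.
\item[\textbf{E4}] For all $a\in\cA$ and $i$, we have $\sum_jm_{ij}^2\le1+C(p+n\log p)(\max_{l\ne i}a_l)(\max_j\ell_{ij})$.
\item[\textbf{E5}] If $n\le p/\log^2p$, then for all $a\in\cA$ and $i$, at least $3p/4$ indices $j$ satisfy $|t_{ij}|\ge c_0$.
\item[\textbf{E6}] For all $\zeta\in\R^n$, we have $\sum_j|\sum_i\zeta_ig_{ij}x_{ij}|^2\le o(np)|\zeta|^2$.
\end{itemize}
\end{proposition}

Whenever \eqref{range} holds we work on this event and take $p$ large, so that $1/2\le\kappa_i\le2$.

\begin{proposition}\label{basic}
Assume \eqref{range}.

(a) Suppose that \eqref{stat} holds at every $i$ with $a_i\notin[1,(np)^2]$. Then $a\in\cA$, and at least $0.995n$ weights exceed a constant $c_1=c_1(\beta)>0$.

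(b) Suppose that $a\in\cA$ and that at least $0.995n$ weights exceed a fixed $c_1>0$. Then, for all $i$ and $j$,
\begin{equation}\label{low}
n\sigma_j^2\ge Q_{ij}\ge cn,\qquad \ell_{ij}\le C|x_{ij}|^2/n=o(1).
\end{equation}
If also $\max_{l\ne i}a_l\le M$ with $M$ fixed, then $\avg_jm_{ij}^2=o(1)$ and $\avg_jt_{ij}^2\le3$.
\end{proposition}

\begin{IEEEproof}
(a) We have $\sum_{i:a_i<1}a_i^{-\gamma}\le2\sum_iT_i=2n$. Thus $a_{\min}\ge(2n)^{-1/\gamma}$, and for $c_1<1$ at most $2c_1^\gamma n$ weights are at most $c_1$. Let $a_i$ be the largest weight, and choose $j$ with $g_{ij}^2\ge1/2$. Then $h^+_{ij}\ge a_ig_{ij}^2/\sum_la_lg_{lj}^2\ge c/n$, so $T_i\ge c/p$ by \eqref{lev}. Hence $a_i\le\max\{(np)^2,(Cp)^{1/\gamma}\}$.

(b) By E2, $\sum_{l\ne i}a_ly_{lj}y_{lj}^T\succeq cn\mathbf I$, which gives \eqref{low}. The rest follows from E1 and E4, because $(p+n\log p)(\omega+\log p)/n=o(p)$.
\end{IEEEproof}

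\section{Uniqueness in chordal MGGD}\label{uniq}

This section treats \eqref{L0} on an arbitrary chordal graph. The following theorem is our main result.

\begin{theorem}\label{main}
For $0<\beta<1/2$ and $0<\varepsilon<1$ there is a constant $C$ with the following property. Let $G$ be chordal with $\omega\le p^{1-\varepsilon}$, let $K_0\in\KG$ be arbitrary, and let
\begin{equation}\label{size}
n\ge C(\omega+\log p)^{2\beta}p^{1-2\beta}.
\end{equation}
Then w.h.p. $L_0$ has exactly one stationary point in $\KG$, and this point is its global minimizer.
\end{theorem}

We comment on the statement before turning to the proof. The right side of \eqref{size} is $o(p)$, so the theorem applies far below the sample size $n\ge p$ needed for the spanning condition in \cite[Theorem 2]{ZWG}. The exponents move continuously from the clique size at $\beta=1/2$, where convexity takes over, to the dimension at $\beta=0$. Unlike \cite[Theorem 2]{ZWG}, the statement is probabilistic. Together, the two results cover every shape parameter.

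\begin{corollary}
Fix any $\beta>0$. If $G$ is chordal, $\omega\le p^{1-\varepsilon}$ and $n\ge p$, then w.h.p. the MLE exists and is the only stationary point of the likelihood.
\end{corollary}

As in \cite{Mei}, we first locate the stationary points and then prove convexity on the region that contains them. Here both steps are carried out on the $n$ weights instead of the parameters. The first step is the main one. It shows that a large weight must lie in an interval that is empty under \eqref{size}.

\begin{proposition}\label{gap}
Assume \eqref{range}. Let $d\ge\omega$ satisfy $\max_i\avg_j|x_{ij}|^2\le Cd$. Write $n=\lambda d^{2\beta}p^{1-2\beta}$, and suppose that $\lambda\ge\lambda_0$ for a fixed $\lambda_0>0$. There is a constant $M$ such that, at every stationary point, fewer than $2\omega$ weights exceed $M$, and each of them satisfies
\begin{equation}\label{window}
c\,(n/d)^2\le a_i^{1-\gamma}\le C\lambda^{-1/\beta}(n/d)^2 .
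\end{equation}
The constants $M,c,C$ may depend on $\lambda_0$ but not on $\lambda$.
\end{proposition}

\begin{IEEEproof}
Proposition \ref{basic} applies to every stationary point. Order its weights as $a_{(1)}\ge a_{(2)}\ge\cdots$, and put $\bar\sigma=\avg_j\sigma_j$.

\emph{Step 1: all but the largest weights.} By the normal equations, $\sigma_j=n^{-1}\sum_ia_ig_{ij}e_{ij}/\sigma_j$. Averaging over $j$, and using Cauchy--Schwarz, E1 and \eqref{stat}, we get
\begin{equation}\label{sbar}
\bar\sigma\le\frac Cn\sum_i\sqrt{a_iT_i}\le\frac Cn\sum_ia_i^{(1-\gamma)/2}.
\end{equation}
Let $I$ index the $2\omega$ largest weights. At least $p/2$ indices $j$ satisfy both $\sigma_j\le4\bar\sigma$ and the inequality in E3. Therefore
\[
4\omega\,a_{(2\omega)}^{-1-\gamma}\ge\sum_{i\in I}\frac{T_i}{a_i}
=\avg_j\frac{\sum_{i\in I}e_{ij}^2}{\sigma_j^2}\ge\frac{c\,\omega}{\bar\sigma^2},
\]
that is,
\begin{equation}\label{bulk}
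a_{(2\omega)}^{1+\gamma}\le C\bar\sigma^2 .
\end{equation}
The indices outside $I$ thus contribute at most $C\bar\sigma^{1-2\beta}$ to \eqref{sbar}. Since $\beta>0$, it follows that
\begin{equation}\label{sbar2}
\bar\sigma\le C\big(1+(\omega/n)\,a_{(1)}^{(1-\gamma)/2}\big).
\end{equation}

\emph{Step 2: for every $i$, we have $|t_{ij}|\ge c_0$ for at least $3p/4$ indices $j$.} For $n\le p/\log^2p$ this is E5. Let $n>p/\log^2p$, put $R=p/\omega\ge p^\varepsilon$, and let $\lesssim$ hide fixed powers of $\log p$. Take $i$ with $a_i=a_{(1)}$ and $j$ maximizing $|y_{ij}|$. By \eqref{lev}, E1 and E2,
\[
\frac{2p}n\,a_{(1)}^{-\gamma}\ge h^+_{ij}\ge\frac{a_{(1)}|y_{ij}|^2}{\|\sum_la_ly_{lj}y_{lj}^T\|}
\ge\frac{c\,a_{(1)}\omega/\log p}{a_{(1)}\omega\log p+n\,a_{(2\omega)}} .
\]
So either $a_{(1)}\lesssim1$ or $a_{(1)}^{1+\gamma}\lesssim R\,a_{(2\omega)}$. In the second case, \eqref{bulk}, \eqref{sbar2} and $\omega/n\lesssim1/R$ give
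\[
a_{(1)}^{1+\gamma}\lesssim R+R^{1-2/(1+\gamma)}a_{(1)}^{1-2\beta}\le R+a_{(1)}^{1-2\beta}.
\]
In both cases $a_{(1)}\lesssim R^{1-\beta}$. Now E4 and \eqref{low} give $\sum_jm_{ij}^2\lesssim\omega R^{1-\beta}=pR^{-\beta}$ for every $i$. Hence $|m_{ij}|>c_0$ for only $o(p)$ indices $j$, and E1 proves the claim.

\emph{Step 3: the largest weights.} Fix $i$. At least $p/4$ indices $j$ satisfy $|t_{ij}|\ge c_0$, $\sigma_j\le4\bar\sigma$ and $\ell_{ij}\le Cd/n$ simultaneously. By \eqref{loo},
\[
\kappa_ia_i^{1-\gamma}=\avg_j\big(a_i(1-h_{ij})\big)^2\frac{t_{ij}^2}{\sigma_j^2},\qquad
a_i(1-h_{ij})=\frac1{\ell_{ij}+1/a_i}.
\]
Consequently
\begin{equation}\label{row}
\min(a_i,n/d)^2\le C\bar\sigma^2a_i^{1-\gamma}.
\end{equation}
Put $a_*=(4p/n)^{1/\gamma}$, so that $a_*^{1-\gamma}=4^{(1-\gamma)/\gamma}\lambda^{-1/\beta}(n/d)^2$. If $a_i>a_*$, then \eqref{lev} gives $h_{ij}\le1/2$ for all $j$, and the same computation gives $a_i^{1+\gamma}\le C\bar\sigma^2$.

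In view of \eqref{bulk}, the bound $a_i^{1+\gamma}\le C\bar\sigma^2$ has fewer than $2\omega$ exceptions, each of size at most $a_*$. By \eqref{sbar} and $d\ge\omega$,
\[
\bar\sigma\le C\bar\sigma^{1-2\beta}+C\lambda^{-1/(2\beta)}.
\]
Hence $\bar\sigma\le C$. For $M$ large, a weight above $M$ must be one of the exceptions, and the minimum in \eqref{row} must equal $n/d$. This proves \eqref{window}.
\end{IEEEproof}

\begin{proposition}\label{convex}
Assume \eqref{range} and fix $M$. For large $p$, at most one stationary point has all its weights bounded by $M$.
\end{proposition}

\begin{IEEEproof}
At such a point, Proposition \ref{basic} gives $\kappa_ia_i^{-1-\gamma}=\avg_je_{ij}^2/\sigma_j^2\le C\avg_jt_{ij}^2\le C$. After enlarging $M$, it suffices to show that $F$ is strictly convex in $\log a$ on $[1/M,M]^n$.

Fix $a$ in this cube and a direction $\xi\ne0$. Let $\Xi=\diag(\xi)$ and $r_j=(r_{ij})_i$. Let $P_j$ project onto the column space of the matrix with rows $\sqrt{a_i}\,x_{ij}^T$. Along $a_ie^{s\xi_i}$, the first two derivatives of $\sigma_j^2$ at $s=0$ are $\sigma_j^2\,r_j^T\Xi r_j$ and $\sigma_j^2(|\Xi r_j|^2-2|P_j\Xi r_j|^2)$. As $r_j$ is a unit vector orthogonal to the range of $P_j$,
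\[
(\log\sigma_j^2)''=|\Xi r_j|^2-2|P_j\Xi r_j|^2-(r_j^T\Xi r_j)^2\ge-|P_j\Xi r_j|^2 .
\]
By E2 and \eqref{low}, $|P_j\Xi r_j|^2\le Cn^{-2}|\sum_ia_i\xi_ie_{ij}x_{ij}|^2$. Write $e_{ij}=g_{ij}-f_{ij}$, where $f_{ij}=h_{ij}g_{ij}+(1-h_{ij})m_{ij}$. Proposition \ref{basic}(b) gives $h_{ij}=o(1)$ and $\sum_jf_{ij}^2=o(p)$, uniformly in $i$ and $a$. We apply E6 to the terms in $g_{ij}$ and E2 to those in $f_{ij}$:
\[
\sum_j|P_j\Xi r_j|^2\le\frac C{n^2}\Big(o(np)|\xi|^2+n\sum_i\xi_i^2\sum_jf_{ij}^2\Big)=o(p/n)|\xi|^2 .
\]
The remaining term of $F$ has second derivative $(\gamma p/n)\sum_i\kappa_ia_i^{-\gamma}\xi_i^2\ge c(p/n)|\xi|^2$. So $F''>0$.
\end{IEEEproof}

Very large samples are handled by a quantitative form of the population argument of \cite{Wald}, given in Appendix \ref{appB}.

\begin{proposition}\label{huge}
There is $N=N(\beta)\ge1$ such that, for $n>p^N$, w.h.p. $L_0$ has at most one stationary point.
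\end{proposition}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
A global minimizer exists by Proposition \ref{red}. Condition \eqref{size} implies $n/(\omega+\log p)\to\infty$, so by Proposition \ref{huge} we may assume \eqref{range}. By E1, Proposition \ref{gap} applies with $d=\omega+\log p$ and $\lambda_0=1$. If the constant in \eqref{size} is large, then \eqref{window} is impossible. Every stationary point then has all weights bounded by $M$, and Proposition \ref{convex} finishes the proof.
\end{IEEEproof}

The theorem has a direct algorithmic consequence. The majorization-minimization iteration of \cite[Section IV]{ZWG} is alternating minimization of $J$. On the weights it is a continuous map that strictly decreases $F$ except at stationary points. By Proposition \ref{red}(b) the iterates stay in a compact set, so all their limit points are stationary. Whenever the stationary point is unique, the iteration therefore converges to the MLE from every starting point.

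\section{Sharp thresholds in banded MGGD}\label{sharp}

We now turn to the necessity of \eqref{size}. The first result matches it up to a constant factor.

\begin{theorem}\label{tree}
There is $c=c(\beta,\varepsilon)>0$ with the following property. Let $G$ be a $k$-tree with $k\ge40\log p$ and $k+1\le p^{1-\varepsilon}$, and let $K_0\in\KG$ be arbitrary. If $n/k\to\infty$ and $n\le c\,k^{2\beta}p^{1-2\beta}$, then w.h.p. $L_0$ has at least $n$ spurious local minimizers. At each of them $L_0-\min L_0\ge c\,np/k$.
\end{theorem}

For a fixed band the logarithm in \eqref{size} disappears, and the threshold can be computed exactly.

\begin{theorem}\label{band}
Fix $k\ge3$ and $\delta\in(0,1)$. Let $G$ be the $k$-band, and let the condition number of $K_0$ be bounded by a fixed constant. Put $D=(k-1)(k-2)$ and
\[
n_*=\Big(\frac{\beta D}{1-\beta}\Big)^{\beta}\Big(\frac{(1-2\beta)\,p}{1-\beta}\Big)^{1-2\beta}.
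\]

(a) If $n\ge(1+\delta)n_*$, then w.h.p. the MLE is the only stationary point of $L_0$.

(b) If $n\le(1-\delta)n_*$ and $n/\log p\to\infty$, then w.h.p. $L_0$ has at least $(1-o(1))n$ spurious local minimizers. At each of them $L_0-\min L_0\ge c\,np$.
\end{theorem}

Every spurious minimizer is a fixed point of the reweighting iteration. The second experiment of \cite{ZWG}, which prompted the conjecture, has $k=3$ and $\beta=0.2$. For these values $n_*\approx0.73\,p^{0.6}$. The formula gives about $3$ at the dimension $p=10$ used there, which suggests why no failure was seen.

The constant has the following origin. If one weight $a_i$ is very large, the first $k$ vertices contribute about $n/p$ to $T_i$, and the others contribute about $n^2/(Da_i)$. Equation \eqref{stat} then becomes $\varphi(a_i)\approx1$, where
\begin{equation}\label{phi}
\varphi(w)=\frac np\,w^\gamma+\frac{n^2}D\,w^{\gamma-1},\qquad
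\min_{w>0}\varphi(w)=\varphi\Big(\frac{(1-\gamma)np}{\gamma D}\Big)=\Big(\frac n{n_*}\Big)^{1+\gamma}.
\end{equation}
The proofs make this precise, and show that several large weights cannot survive at a larger sample size than a single one. Both lower bounds use the following construction.

\begin{proposition}\label{trap}
Let $G$ be a $k$-tree. Assume \eqref{range} and $n\le p/\log^2p$. Suppose that for every $i$,
\begin{equation}\label{xreg}
\avg_j|x_{ij}|^2\le Ck,\qquad |x_{ij}|^2\ge ck\ \text{ for at least $7p/8$ indices $j$}.
\end{equation}
There is a constant $M$ with the following property. Fix $i$ and $A\in[n/k,(np)^2]$, and let $a$ minimize $F$ subject to $a_i\ge A$ and $a_l\le M$ for $l\ne i$. Then $a_l<M$ for all $l\ne i$, and $F(a)-\min F\ge c\,p/k$. Hence $a$ gives a spurious local minimizer of $L_0$ unless
\begin{equation}\label{face}
a_i=A\quad\text{and}\quad A^\gamma T_i\ge\kappa_i .
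\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $M\ge1$ be fixed. The minimizer exists by Proposition \ref{red}(b). It satisfies \eqref{stat} at each inactive constraint, $T_l\le\kappa_lM^{-\gamma}$ if $a_l=M$, and $T_i\ge\kappa_iA^{-\gamma}$ if $a_i=A$. So Proposition \ref{basic} applies, with constants in \eqref{low} that do not depend on $M$.

By E2, $Q_{ij}\le CMn$ and $\ell_{ij}\ge|x_{ij}|^2/(CMn)$. Thus \eqref{loo} gives $\sigma_j^2\le CM(1+t_{ij}^2/|x_{ij}|^2)$ for $j>1$. Since $\avg_jt_{ij}^2\le3$, \eqref{xreg} shows that $\sigma_j^2\le CM$ for at least $3p/4$ indices $j$. If $a_l=M$, then $h_{lj}\le M\ell_{lj}=o(1)$, and E5 gives $T_l\ge c$, with $c$ independent of $M$. For $M$ large this contradicts $T_l\le2M^{-\gamma}$. Fix such an $M$.

Now let $a'$ be $a$ with $a_i$ replaced by $1$, and put $s_j=t_{ij}^2/Q_{ij}$. By \eqref{loo},
\[
F(a)-F(a')\ge\sum_j\log\Big(1+\frac{s_j}{\ell_{ij}+1/A}\Big)-\sum_js_j-\frac{2p}{n\gamma}.
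\]
At least $p/2$ indices have both $s_j\ge c/n$ and $\ell_{ij}+1/A\le Ck/n$. Also $\sum_js_j\le Cp/n$. Since $n/k\to\infty$, the right side is at least $c\,p/k$.
\end{IEEEproof}

Different indices $i$ give different minimizers, because $A>M$ for large $p$.

\begin{IEEEproof}[Proof of Theorem \ref{tree}]
Take $c\le1$, so that $n\le p^{1-2\beta\varepsilon}$. Since $\mathbb P(\chi^2_k\le k/2)\le e^{-k/16}$, w.h.p. $|x_{ij}|^2\ge k/2$ for all $i$ and all $j>k$. With E1 this gives \eqref{xreg}. Apply Proposition \ref{trap} with $A=np/k^2$, and suppose that $a_i=A$.

The first $k$ regressions are nested, so $\sum_{j\le k}r_{ij}^2=h^+_{ik}\le1$. For $j>k$ we have $\ell_{ij}\ge ck/n$, and hence
\[
r_{ij}^2\le\frac{t_{ij}^2}{A\,\ell_{ij}^2\,n\sigma_j^2}\le\frac{Cn\,t_{ij}^2}{Ak^2}=\frac{Ct_{ij}^2}p .
\]
Thus $T_i\le Cn/p$, and $A^\gamma T_i\le C\big(n/(k^{2\beta}p^{1-2\beta})\big)^{1+\gamma}$. For $c$ small this excludes \eqref{face} for every $i$.
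\end{IEEEproof}

The exact constant requires a law of large numbers along the band. In the rest of this section, $j$ is uniformly distributed on $\{k+1,\dots,p\}$, and convergence in law refers to this randomness with the sample held fixed. For a tuple $I$ of $s$ distinct observations, $Y_{Ij}$ is the $s\times(k+1)$ matrix with rows $y_{ij}^T$, $i\in I$.

\begin{proposition}\label{lln}
In the setting of Theorem \ref{band}, we have $\sum_j|y_{ij}|^2\le C|g_i|^2$. If $n/\log p\to\infty$ and $n\le p$, there are events of probability tending to one such that the following hold along every sequence of samples from these events.

(a) Fix $s$ and $M$. Take any sequence of $s$-tuples $I$, and any sequence $w\in[0,M]^n$ with $n^{-1}\sum_lw_l\to\alpha$. Then
\[
\Big(j/p,\ Y_{Ij},\ n^{-1}\sum_lw_ly_{lj}y_{lj}^T\Big)\longrightarrow(U,Y,\alpha\mathbf I)\quad\text{in law},
\]
where $U$ is uniform on $[0,1]$ and $Y$ is an independent standard Gaussian matrix. The same holds along subsequences.

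(b) There are $(1-o(1))n$ observations $i$ for which, uniformly, $p^{-1}\sum_{j>k}|x_{ij}|^{-2}=1/(k-2)+o(1)$.
\end{proposition}

\begin{IEEEproof}
We have $|y_{ij}|^2\le\|K_0\|\,|(v_i)_{C_j}|^2$, each vertex lies in at most $k+1$ of the sets $C_j$, and $|v_i|^2\le\|K_0^{-1}\|\,|g_i|^2$. This proves the first claim, for every value of $g_i$.

The $y_{ij}$ are linear in $g_i$. So for a bounded $1$-Lipschitz function $\psi$, the mean over $j$ of $\psi(j/p,Y_{Ij})$ is a $C/\sqrt p$-Lipschitz function of $(g_i)_{i\in I}$. By Gaussian concentration \cite{DS}, it deviates from its expectation by more than $p^{-1/4}$ with probability at most $2e^{-c\sqrt p}$. A union bound over $n^s$ tuples, and a diagonal argument over $s$ and a countable convergence determining family of $\psi$, give the convergence of the first two components.

For a fixed $I$, approximation in $L^1$ also shows that the mean of $\psi(Y_{Ij})$ tends to $\E\psi(Y)$ in $L^1$ for every integrable $\psi$. Taking $\psi=|x|^{-2}$ and using Markov's inequality gives (b).

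Finally, let $\Lambda_{ll'}$ be the mean over $j$ of $\tr\big((y_{lj}y_{lj}^T-\mathbf I)(y_{l'j}y_{l'j}^T-\mathbf I)\big)$. The mean of $\|n^{-1}\sum_lw_l(y_{lj}y_{lj}^T-\mathbf I)\|_F^2$ is at most $M^2n^{-2}\sum_{l,l'}|\Lambda_{ll'}|$, for all $w$ at once. This tends to zero in probability, since $\E|\Lambda_{11}|\le C$ and $\E|\Lambda_{12}|\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{band}]
(a) By Proposition \ref{huge} we may assume \eqref{range}. The first claim of Proposition \ref{lln} lets us take $d=\omega$ in Proposition \ref{gap}, with $\lambda_0=n_*/(\omega^{2\beta}p^{1-2\beta})$. By Proposition \ref{convex}, it suffices to exclude stationary points with a weight above $M$. If $n>p$, this follows from \eqref{window}.

Let $n\le p$, and suppose that such points exist for infinitely many $p$, at samples from the events above. Let $I=\{i:a_i>M\}$. Along a subsequence, $s=|I|<2\omega$ is constant and $n^{-1}\sum_{l\notin I}a_l\to\alpha$. By \eqref{window}, $a_i/n\to\infty$ for $i\in I$. Since $\sum_l\kappa_la_l^{-\gamma}=n$, Jensen's inequality gives $\alpha\ge1$. Put $S_j=n^{-1}\sum_{l\notin I}a_ly_{lj}y_{lj}^T$, which tends to $\alpha\mathbf I$ in law.

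If $s\ge k+1$, then $Y$ has full column rank, so $\sum_{i\in I}h^+_{ij}\to k+1$ in law. As $\sum_{i\in I}h_{ij}\le k$, \eqref{loo} gives $\sum_{i\in I}T_i\ge(1-o(1))n$. This contradicts \eqref{stat}. Hence $s\le k$.

Fix $i\in I$ and let $A_I=\diag(a_l)_{l\in I}$. The Woodbury identity gives
\[
\frac{a_i}n(1-h^+_{ij})=\Big[\big(nA_I^{-1}+Y_{Ij}S_j^{-1}Y_{Ij}^T\big)^{-1}\Big]_{ii},
\]
and likewise for $h_{ij}$, using the first $k$ coordinates. Let $X$ be the first $k$ columns of $Y$. Jointly with $j/p\to U$, we obtain $h^+_{ij}\to1$ and
\begin{equation}\label{limit}
\frac{a_i}n\,r_{ij}^2\longrightarrow\alpha Z,\qquad Z=[(XX^T)^{-1}]_{ii}-[(YY^T)^{-1}]_{ii}\ge0 .
\end{equation}
The two terms of $Z$ are distributed as $1/\chi^2_{k-s+1}$ and $1/\chi^2_{k-s+2}$. For $s\le k-2$,
\[
\E Z=\frac1{(k-s)(k-s-1)}\ge\frac1D,
\]
with equality at $s=1$. For $s=k-1$ only the second term has a finite mean, and for $s=k$ only the second term has a finite moment of order $3/4$. In these two cases $\E Z=\infty$.

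Fix $\eta\in(0,1)$. By \eqref{lev}, $\sum_{j\le\eta p}r_{ij}^2\ge\max_{j\le\eta p}h^+_{ij}=1-o(1)$. By \eqref{limit} and Fatou's lemma, $\sum_{j>\eta p}r_{ij}^2\ge(1-\eta-o(1))\,np/(Da_i)$. Therefore
\[
\kappa_i=a_i^\gamma T_i\ge(1-\eta-o(1))\,\varphi(a_i)\ge(1-\eta-o(1))(1+\delta)^{1+\gamma}.
\]
For $\eta$ small this contradicts $\kappa_i\to1$.

(b) Proposition \ref{lln}, with $s=1$, gives \eqref{xreg}. Apply Proposition \ref{trap} with $A=(1-\gamma)np/(\gamma D)$ to an observation $i$ from Proposition \ref{lln}(b). It suffices to exclude \eqref{face} for all such $i$ and large $p$. Suppose that it holds along a subsequence. We may assume that $n^{-1}\sum_{l\ne i}a_l\to\alpha$, and $\alpha>0$ by Proposition \ref{basic}(a).

We first show that $\alpha\le1$. Let $a_l$ be the largest weight with $l\ne i$, and use the tuple $(i,l)$. Denote the rows of the limit $Y$ by $(x,g)$ and $(x',g')$. Since $A/n\to\infty$, the $j$th regression converges in law to the minimization of $\alpha(1+|u|^2)$ subject to $x^Tu=g$. Its solution is $u=gx/|x|^2$. Hence
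\[
\frac{e_{lj}^2}{\sigma_j^2}\longrightarrow\frac{(g'-u^Tx')^2}{\alpha(1+|u|^2)},
\]
which has mean $1/\alpha$. By Fatou's lemma and $a_l\ge\alpha-o(1)$, we get $T_l\ge1-o(1)$. Since $a_l<M$, we also have $T_l=\kappa_la_l^{-\gamma}\le\alpha^{-\gamma}+o(1)$. So $\alpha\le1$.

Next, \eqref{limit} holds with $s=1$. Moreover,
\[
\frac An\,r_{ij}^2\le\frac An(1-h_{ij})\le\frac1{n\ell_{ij}}\le\frac C{|x_{ij}|^2}.
\]
By the choice of $i$, the right side converges in law and its mean converges to the mean of the limit. It is therefore uniformly integrable, and the means in \eqref{limit} converge to $\alpha/D\le1/D$. Adding $\sum_{j\le k}r_{ij}^2\le1$ and using \eqref{phi}, we find
\[
A^\gamma T_i\le(1+o(1))\,\varphi(A)\le(1+o(1))(1-\delta)^{1+\gamma}.
\]
This contradicts \eqref{face}.
\end{IEEEproof}

\section{Discussion}\label{disc}

For $\beta<1/2$, the uniqueness that \cite{ZWG} derived from convexity survives for data from the model, provided that $n$ exceeds a constant multiple of $(\omega+\log p)^{2\beta}p^{1-2\beta}$. This order is optimal for every $k$-tree with $k\ge40\log p$ in our range of clique sizes. For well conditioned fixed bands with $k\ge3$, the transition occurs at $n_*$.

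The results are asymptotic in $p$, and they assume a known center and shape parameter. They do not cover cliques of size $p^{1-o(1)}$ or non-chordal graphs, where our proof of \eqref{lev} is unavailable. For bands with $k=1$ or $k=2$, Theorem \ref{main} applies, but $1/\chi^2_k$ has infinite mean and we have not determined the exact threshold.

\appendices

\section{Proof of Proposition \ref{events}}\label{appA}

Let $\mathcal F_j$ be generated by the first $j$ columns of $(g_{ij})$. The $x_{ij}$ are $\mathcal F_{j-1}$-measurable, and column $j$ is independent of $\mathcal F_{j-1}$. Our lower bounds count coordinates that are not small, in the spirit of the small ball method \cite{KM}. They use the following union bound.

$(*)$ If events $\mathcal E_j\in\mathcal F_j$ satisfy $\mathbb P(\mathcal E_j\mid\mathcal F_{j-1})\le\eta$, then $p/8$ or more of them occur with probability at most $2^p\eta^{p/8}$.

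Choose $c_0$ with $2(2c_0)^{1/8}\le e^{-1}$. A normal variable of variance at least one lies in $[-2c_0,2c_0]$ with probability at most $2c_0$.

\emph{E1.} The last claim follows from $(*)$. The others follow from chi-square tail bounds and a union over at most $p^{N+1}$ pairs. For the lower bound on $\max_j|y_{ij}|^2$, use a set $C_j$ of size $\omega$ if $\omega\ge16(N+1)\log p$, and use $\max_jg_{ij}^2\ge1/2$ otherwise.

\emph{E2.} Let $Y$ be an $s\times w$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, every unit vector $u$ satisfies $\big||Yu|-\sqrt s\big|\le\sqrt w+t$ \cite{DS}. For the upper bounds, take $t=\sqrt n$ for the full sample, and $t=C\sqrt{s\log p}$ for the at most $pn^s$ pairs $(j,I)$ with $|I|=s$. For the lower bound take $t=\sqrt n/2$, and note that at most $e^{n/16}$ sets have size at least $0.99n$.

\emph{E3.} Given $\mathcal F_{j-1}$, the minimum is chi-square with at least $\omega$ degrees of freedom. It is below $c\,\omega$ with probability at most $(ec)^{\omega/2}$. By $(*)$, the failure probability is at most $n^{2\omega}2^p(ec)^{\omega p/16}$, which tends to zero for $c$ small.

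\emph{E4 and E5.} On E1 and E2, each $m_{ij}$ is $p^C$-Lipschitz on $\cA$, because all entries and all inverse Gram matrices are polynomially bounded. Hence there is a deterministic grid of $e^{Cn\log p}$ points with the following property. Moving from any $a\in\cA$ to the nearest grid point changes each $m_{ij}$ by at most $1/p$. It changes each weight, and therefore each $\ell_{ij}$, by a factor of at most two.

Fix a grid point and $i$. Given $\mathcal F_{j-1}$, the prediction $m_{ij}$ is centered normal. With $H=\sum_{l\ne i}a_lx_{lj}x_{lj}^T$, its variance is
\[
x_{ij}^TH^{-1}\Big(\sum_{l\ne i}a_l^2x_{lj}x_{lj}^T\Big)H^{-1}x_{ij}\le\ell_{ij}\max_{l\ne i}a_l .
\]
If $\pa(j)$ is empty, then $m_{ij}=0$. The other predictions, divided by their conditional standard deviations, are independent standard normal variables. Their sum of squares exceeds $2p+3t$ with probability at most $e^{-t}$. Taking $t=C'n\log p$ and a union over the grid and $i$ proves E4.

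Given $\mathcal F_{j-1}$, the variable $t_{ij}$ is normal with variance at least one. By $(*)$, it satisfies $|t_{ij}|\ge2c_0$ for at least $7p/8$ indices, except with probability $e^{-p}$. If $n\le p/\log^2p$, the union has $e^{o(p)}$ terms. This proves E5.

\emph{E6.} The sum equals $\zeta^T\Gamma\zeta$, where $\Gamma_{il}=\sum_jg_{ij}g_{lj}x_{ij}^Tx_{lj}$. By E1, $\Gamma_{ii}\le Cp(\omega+\log p)=o(np)$. For $i\ne l$ the summands are martingale differences, so $\E\Gamma_{il}^2\le p\omega$. The off-diagonal part thus has Frobenius norm $O_{\mathbb P}(n\sqrt{p\omega})$, and $\sqrt{p\omega}=o(p)$.

\section{Proof of Proposition \ref{huge}}\label{appB}

Constants in this appendix depend only on $\beta$. Put $\theta_i=g_i/|g_i|$, $W=B^TKB$ and $q_i=\theta_i^TW\theta_i$. The $\theta_i$ are uniform on the unit sphere, and $W$ ranges over the positive definite part of a linear space containing $\mathbf I$. Write $\E_n\psi=n^{-1}\sum_i\tau_i\psi(\theta_i)$, and let $\E$ be the mean over the sphere. Up to a constant, $L_0/n$ equals
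\[
f(W)=(p/\beta)\,\E_nq^\beta-\log\det W .
\]
For $N$ large, Chebyshev's inequality gives w.h.p. $|\E_n1-1|\le n^{-1/4}$, $n^{-1}\sum_i\tau_i^2\le2$ and $\|p\,\E_n\theta\theta^T-\mathbf I\|=o(1)$.

At a stationary point, differentiation in the directions $W$ and $\mathbf I$ gives
\begin{equation}\label{two}
\E_nq^\beta=1,\qquad \E_nq^{\beta-1}=p^{-1}\tr W^{-1}.
\end{equation}
The first equation and $q^\beta\ge\lambda_{\max}(W)^{\beta-1}q$ imply $\lambda_{\max}(W)^\beta\le2p$. The second implies $\lambda_{\min}(W)^\beta\ge1/(2p)$.

On the set of matrices obeying these two bounds, $q^\beta$ and $q^{\beta-1}$ are bounded by $p^C$ and are $p^C$-Lipschitz in $W$. This set has an $n^{-1/4}$-net of size $(p^Cn)^{p^2}$. Apply Hoeffding's inequality on the net, conditionally on the $\tau_i$. It shows that w.h.p. $\E_n$ and $\E$ differ on both functions by at most $\Delta=p^Cn^{-1/4}$, uniformly in $W$.

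Since $\theta^TW^{-1}\theta\ge1/q$, equations \eqref{two} give $|\E q^\beta-1|\le\Delta$ and $\E q^{\beta-1}\ge\E q^{-1}-\Delta$. With $q'$ an independent copy of $q$,
\[
p^C\Delta\ge\E q^\beta\,\E q^{-1}-\E q^{\beta-1}
=\tfrac12\E\big[(q^\beta-q'^\beta)(1/q'-1/q)\big]\ge p^{-C}\operatorname{Var}q .
\]
Also $\operatorname{Var}q=2\|W-(\tr W/p)\mathbf I\|_F^2/(p(p+2))$. Together with $|\E q^\beta-1|\le\Delta$, this yields $\|W-\mathbf I\|\le p^Cn^{-1/8}$, which is at most $1/p$ for $N$ large.

On the convex set $\|W-\mathbf I\|\le1/p$, the second derivative of $f$ in a symmetric direction $H$ is
\[
\tr(W^{-1}HW^{-1}H)-(1-\beta)\,p\,\E_n\big[q^{\beta-2}(\theta^TH\theta)^2\big]\ge(\beta-o(1))\|H\|_F^2,
\]
because $(\theta^TH\theta)^2\le\theta^TH^2\theta$. So $f$ is strictly convex on a convex set that contains all its stationary points, and there is at most one.

\end{document}
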